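# DEPTH OF THE INDUCTION IN THE SIMPLEX METHOD

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Dantzig's inductive proof resolves degeneracy by giving new constant terms to the degenerate equations, and doing so again whenever that subsystem becomes degenerate. With $m$ equations the nesting is at most $m$ deep. We determine how deep it must be in the worst case when the new constants are well chosen. For constants 0 and 1 and $n$ variables, $m\le n\le 2^{\sqrt m}$, the answer is of order $\log m\,\log n$. For Wolfe's form of the procedure and $m^3\le n\le 2^{\sqrt m}$, integer constants of order $1+(m^{1/D}-1)\log n$ bits are necessary and sufficient to guarantee depth at most $D$. The upper bounds hold for every entering rule. The lower bounds concern the most-negative-coefficient rule as used in these procedures, and hold for every adaptive choice of constants and every resolution of ties.

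# DEPTH OF THE INDUCTION IN THE SIMPLEX METHOD

The perturbation proofs of finiteness of the simplex method [2], [3] alter the constant terms once, using numbers of high precision. Dantzig's inductive proof [1] needs only the numbers 0 and 1, but may have $m$ alterations in force at once, one inside another. We shall find the rate of exchange between precision and depth.

Wolfe [4] gave the form of this recursion used in computation; see also [5], [6]. Random constants avoid recursion with probability one if their precision is unlimited [7], and a single perturbation of polynomial bit length also suffices [8]. Hall and McKinnon [9] give examples that defeat a different practical anti-cycling device, and Kukharenko and Sanità [10] bound the number of degenerate pivots under a rule of their own. We know of no earlier worst-case improvement on depth $m$ for constants 0 and 1, and of no lower bound on depth valid for all choices of constants. Our examples borrow the tabulation of all short patterns from [11], the pigeonhole argument of Siegel's lemma, and the devices of deformed products and column scaling from [12], [13].

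The problem is to find

$$\min\ \sum_j c_jx_j\quad\text{subject to}\quad \sum_j x_ja_j=b,\quad x\ge0, \tag{1}$$

starting from a feasible basis. When degeneracy blocks the entering column, the zero constants are replaced by integers from $\{0,\dots,K\}$, not all zero, and work continues in that subsystem. The *depth* of a run is the largest number of replacements in force at once. There are two forms of the procedure, both stated exactly below.

- Under **rule W**, as in [4], a column of most negative reduced cost always enters.
- Under **rule E**, as in [1], there is also an early exit: a subsystem is left as soon as any improving column has no positive entry in it.

Logarithms are to base 2. We shall prove the following.

**Theorem:** *Let $K,D\ge1$ and $n\ge2$ be integers, and put $\rho=\log(K+1)/\log n$.*

*(a) Suppose $\rho>m^{1/D}-1$. In every problem with at most $m$ equations and $n$ variables, the constants can be chosen so that the depth is at most $D$, whichever improving columns enter and however ties are resolved.*

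*(b) Suppose $m$ exceeds an absolute constant, $m^3\le n\le2^{\sqrt m}$, and $\rho\le(m^{1/D}-1)/1000$. There is a problem with rational data, at most $m$ equations and at most $n$ variables, and a feasible basis from which every run of rule W has depth greater than $D$. If also $K+1\le n^{1/12}$, so does every run of rule E.*

**Corollary:** *Let $K=1$, let $m$ be large, and let $m\le n\le 2^{\sqrt m}$. Under either rule, the least depth that can be guaranteed for problems with at most $m$ equations and $n$ variables lies between $c\log m\log n$ and $1+\log m\log n$, where $c>0$ is an absolute constant.*

**Proof:** We first describe the procedure. It keeps a basis $B$ and a list $b^0=b,b^1,\dots,b^d$, where $d$ is the current depth. Let $x^\ell$ be the coordinate vector of $b^\ell$ in $B$. The *level* of a basic variable $i$ is the least $\ell$ with $x_i^\ell\ne0$, or $\infty$ if there is none. This first nonzero coordinate is always positive. The current subsystem consists of the rows of level at least $d$. There are two operations.

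- A *push* appends $b^{d+1}=\sum\beta_ia_i$. The sum is over the basic variables of level $\infty$, and the $\beta_i\in\{0,\dots,K\}$ are not all zero.
- A *pivot* on an improving column $a_s=\sum_{i\in B}\alpha_ia_i$ is allowed when no variable of level $\infty$ has $\alpha_i>0$. If $\alpha\le0$, the problem is unbounded. Otherwise let $\ell$, the *level of the pivot*, be the largest level of a variable with $\alpha_i>0$. The vectors after $b^\ell$ are discarded. Among the variables of level $\ell$ with $\alpha_i>0$, one minimizing $x_i^\ell/\alpha_i$ leaves.

Rule W selects a most negative column, pushes until the pivot is allowed, and pivots. Rule E does the same, except that at the start of an iteration and after each push it searches for an improving column with no positive entry in the current subsystem. If there are any, it pivots at once on an arbitrary one.

All runs are finite [1], [4]. Indeed, if $\ell$ were the least level of infinitely many pivots, then $b^\ell$ would eventually be fixed. Pivots of level $\ell$ would decrease the cost of $x^\ell$ and deeper pivots would leave it unchanged, which is impossible with finitely many bases.

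*We prove (a).* Put $Q=K+1$ and $\theta=\rho/(1+\rho)$, so that $(nQ)^\theta=Q$. Suppose $b^d$ is about to be pushed on $r_d$ rows. Work modulo the span of the other basic columns, which remain basic as long as $b^d$ is in the list. The quotient is $\mathbb R^{r_d}$, and $b^d$ becomes $\beta$.

A subspace spanned by $s$ columns contains at most $Q^s$ points of $\{0,\dots,K\}^{r_d}$, since some $s$ coordinates determine its points. For $s=\lceil\theta r_d\rceil-1$, all such subspaces together contain at most $(nQ)^s<Q^{r_d}$ points. Choose $\beta$ outside them; in particular $\beta\neq0$.

While $b^d$ is in the list, at least $\theta r_d$ variables then have level $d$. Hence every push of $b^{d+1}$ has $r_{d+1}\le r_d/(1+\rho)$. Since $r_1\le m$, the depth is at most

$$1+\frac{\log m}{\log(1+\rho)}, \tag{2}$$

and (a) follows.

Random constants do nearly as well. Put $\gamma=\log(T/\varepsilon)/\log Q$, where $0<\varepsilon<1$. By the same count, a uniformly random nonzero $\beta$ lies in the span of at most $\theta(r_d-\gamma)$ columns with probability at most $\varepsilon/T$. Otherwise $r_{d+1}-\gamma\le(r_d-\gamma)/(1+\rho)$, and in any case $r_{d+1}<r_d$. So with probability at least $1-\varepsilon$, the depth during the first $T$ pushes exceeds (2) by at most $\gamma+1$.

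*We turn to (b).* All our examples have $b=0$. Then $b^1$ is pushed before the first pivot and is never discarded. Every pivot is an ordinary simplex pivot for the right side $b^1$, and it is nondegenerate for $b^1$ exactly when its level is 1.

We represent a column and its cost by the affine function $f_j(y)=c_j+a_j\cdot y$. The functions of a basis $B$ vanish at a single point $y_B$, and the reduced costs are the values $f_j(y_B)$. For an entering column we have the identity

$$f_s=f_s(y_B)+\sum_{i\in B}\alpha_if_i. \tag{3}$$

Thus, if all the functions are positive at some common point, every improving column has a positive entry, and every run ends at an optimal basis.

A *system* of dimension $r$ is a finite family of rational affine functions on $\mathbb R^r$, divided into ordered classes, with these properties:

- All the functions are positive at a common point.
- One class consists of $r+1$ *starting functions*, whose gradients span $\mathbb R^r$ and sum to zero. Any $r$ of them form a *starting basis*.
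- No starting basis is optimal.

An *ordered run* begins at a starting basis and follows rule W or E with two changes. In place of a most negative column, it selects any negative column from the first class that has one. In a push, the coefficients in each class are numbers in $\{0,\dots,K\}$ times a positive factor common to that class.

Multiply the functions of the $j$-th class by $\Lambda^{-j}$. This changes no point $y_B$, no level, and no outcome of a ratio test. There are finitely many bases, so for large $\Lambda$ every most negative column belongs to the first class that has a negative one. Every actual run on the scaled problem from a starting basis is therefore an ordered run on the system. It suffices to study ordered runs.

**Inductive Assumption:** *$F$ is a system of dimension $r$ that forces depth $d$ under the rule in question; that is, each of its ordered runs has depth at least $d$.*

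For $d=r=1$ take $1\pm y$, followed by the starting functions $2\pm y$. In general we write the members of $F$ as $\varphi(y)=c_\varphi+a_\varphi\cdot y$, translating $y$ so that all $c_\varphi>0$.

For the inductive step we enclose $F$ in a larger system. Whatever its first push, the larger system will arrive at a starting basis of $F$ with all variables of $F$ exactly zero. The first lemma does this economically for small $K$, and the second for large $K$.

**Lemma 1:** *Let $k\ge1$, $q=\lceil(r+2)/k\rceil$ and $r'=r+2+2q$. There is a system of dimension $r'$, with at most*
$$|F|+(r'+1)^2+2+2q(2K+1)^{k+2}$$
*functions, that forces depth $d+1$ under each of the rules W and E under which $F$ forces depth $d$.*

**Proof:** The new starting gradients are the unit vectors $w_1,\dots,w_{r'}$ and $w_0=-\sum_{j\ge1} w_j$. Up to a positive factor, the first push belongs to the set $\mathcal B$ of nonzero integer vectors with entries in $[-K,K]$.

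*The functions.* Split $\mathbb R^{r'}$ into $q$ coordinate blocks $X_i$, of dimensions between 3 and $k+2$. Let $V_i$ be the set of primitive integer vectors of $X_i$ with entries in $[-K,K]$. Choose a linear map $\pi_i:X_i\to\mathbb R^2$ and a vector $h_i\in X_i$ generically. Then $\pi_ih_i$ and the $\pi_iv$, $v\in V_i$, are pairwise independent, apart from the pairs $\pm\pi_iv$.

The kernel of $\pi=\bigoplus\pi_i$ has dimension $r+2$. Let $e,g,u_1,\dots,u_r$ be a basis of it. For $Y\in\mathbb R^{r'}$ put $t=g\cdot Y$ and $y=(u_1\cdot Y,\dots,u_r\cdot Y)$. We use these functions of $Y$:

| Name | Function |
|---|---|
| lift of a starting $\varphi\in F$ | $a_\varphi\cdot y+c_\varphi t$ |
| lift of any other $\varphi\in F$ | $a_\varphi\cdot y+c_\varphi t+N(1-t)$ |
| gate | $t-1$ |
| link | $1+(e-g-\delta\sum_ih_i)\cdot Y$ |
| pattern $j$ of block $i$ | $R\gamma_j+(v_j+\varepsilon_jh_i-\lambda_je)\cdot Y$ |

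The patterns come in pairs. For each $v\in V_i$ there is a pair with $v_j=v$, $\varepsilon_j=\pm\varepsilon$ and $\lambda_j=1$. There is also a *null pair* with $v_j=\pm v^0$ for some fixed $v^0\in V_i$, $\varepsilon_j=1/\varepsilon$ and $\lambda_j=0$.

Choose $N$ so large that the following holds.

**(A)** If $x\ge0$ is nonzero, $\sum x_\varphi a_\varphi=0$, and $x_\varphi=0$ for some starting $\varphi$, then the corresponding combination of lifts has a negative coefficient of $t$.

This is possible because any $r$ starting gradients are independent. Their weights are therefore bounded by a constant times the total weight of the nonstarting functions.

For small $\varepsilon>0$, the plane vectors $d_j=\pi_i(v_j+\varepsilon_jh_i)$ of block $i$ have distinct directions, and the two of each pair are neighbors in angular order. Take $\gamma_j$ rational and close to $\|d_j\|$. Each inequality $\gamma_j+d_j\cdot p\ge0$ then defines a side of a polygon, and each pair defines a vertex.

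A *principal basis* consists of the link, one pair from each block, and one of the following:

- the $r+1$ lifted starting functions, in which case it is *closed* and has $t=0$, $y=0$;
- the gate and the lift of a basis $B$ of $F$, in which case it is *open* and has $t=1$, $y=y_B$.

These are bases when $\delta=0$, since the pairs project to bases of the planes and the other gradients span $\ker\pi$. We choose $R$ and $\delta$ to obtain:

**(B)** At a closed basis, the gate is negative and every other nonbasic function is positive. At an open basis, each lift has the value $\varphi(y_B)$ and every other nonbasic function is positive. All functions are positive at some common point.

First let $\delta=0$. Write $Y=Y'+\sum\pi_i^{\mathsf T}p_i$, with $Y'$ in a fixed complement of the row space of $\pi$. The vector $Y'$ is determined by $e\cdot Y$, $t$ and $y$. At principal bases it therefore ranges over a finite set independent of $R$, and the patterns equal $R\gamma_j+d_j\cdot p_i+O(1)$. As $R$ grows, $p_i/R$ tends to the vertex of the chosen pair, so the other patterns become positive. For the common positive point take $y=0$, $e\cdot Y=t$ slightly greater than 1, and all $p_i=0$. Fix a sufficiently large $R$. Then (B) persists for small $\delta>0$.

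Now let $b\in\mathcal B$. Its part in block $i$ is either $\mu_iv$, with $v\in V_i$ and $1\le\mu_i\le K$, or zero, in which case we put $\mu_i=0$. Take the pair of $v$ or the null pair accordingly. Give the pair weights $x_j,x_{j'}$ and give the link a weight $\xi$, subject to

$$x_j+x_{j'}=\mu_i\ \ (\text{for a null pair, }x_j=x_{j'}\text{ instead}),\qquad \varepsilon_jx_j+\varepsilon_{j'}x_{j'}=\delta\xi,\qquad \sum\lambda_jx_j=\xi. \tag{4}$$

The last sum runs over all chosen patterns. This square system has a unique solution, in which $\xi=\sum\mu_i$. The solution is positive if $\delta qK<\varepsilon$, as we assume. By (4), the weighted gradients sum to $b-\xi g$. The lifted starting gradients sum to $\sigma g$ for some $\sigma>0$. Hence:

**(C)** Each $b\in\mathcal B$ has a closed basis in which all its coordinates are positive, and its $r+1$ coordinates on the lifts are equal.

*Removing accidental degeneracy.* Regard the vectors $h_i,e,g,u_1,\dots,u_r$ and the numbers $\varepsilon_j,\lambda_j$ as free parameters. Small changes in them preserve (A), (B) and, through (4), also (C). They also preserve the fact that $e,g,u_1,\dots,u_r$, the $h_i$, and any one vector from each $V_i$ form a basis.

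Consider the matrix whose columns are the gradients above, the $w_j$, and the vectors of $\mathcal B$. Move to nearby rational parameters, with all $\lambda_j>0$, at which no minor of this matrix vanishes unless it vanishes identically. We claim:

**(D)** Suppose $b\in\mathcal B$ equals $\sum_{j\in S}x_ja_j$, where the $x_j$ are positive, the $a_j$ are independent, and $S$ omits the gate. Then either $|S|=r'$, or $S$ consists of new starting columns.

Suppose the span $V$ of $S$ is a proper subspace. By the choice of parameters, $b$ stays in the span of $S$ as they vary slightly. Differentiation gives $\sum x_j\,\partial a_j\in V$ for every direction of variation. A vector parameter can be varied in a direction outside $V$, so its total coefficient in $\sum x_ja_j$ is zero.

Let $\xi$ be the weight of the link. Applied to $e$, to $h_i$ and to $u_1,\dots,u_r$, this gives

$$\sum_{\text{patterns}}\lambda_jx_j=\xi,\qquad\sum_{\text{block }i}\varepsilon_jx_j=\delta\xi,\qquad\sum x_\varphi a_\varphi=0.$$

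Applied to $g$, it shows that the combination of lifts has $t$-coefficient $\xi$. By (A), if $S$ contains any lift, it contains all $r+1$ lifted starting functions. By independence it then contains no other lift, and so $\xi>0$. Thus if $\xi=0$, the set $S$ contains no lift and no pattern, as claimed.

If $\xi>0$, then $S$ contains all the lifted starting functions and a pattern $j$ from each block. Varying $\varepsilon_j$ and $\lambda_j$ shows that $h_i,e\in V$, and hence $v_j\in V$. Since also $g,u_1,\dots,u_r\in V$, the space $V$ contains a basis of $\mathbb R^{r'}$. This contradiction proves (D).

*The start.* Choose the starting functions $f_j=C_j+w_j\cdot Y$ positive at all the points in (B), and put $C=\sum C_j=\sum f_j>0$. Since $g$ is generic, $g=\sum_{j\ne\kappa}g_jw_j$ for some $\kappa$, with all $g_j>0$. At the starting basis omitting $l\ne\kappa$, the gate equals $g_lC$ plus a number independent of $C_\kappa$. By increasing $C_\kappa$ we ensure that, at every starting basis, the gate either is not improving or has all its entries positive.

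For each $j\ne l$ add an *escape function* $Af_j+f_l-2C$, with $A>1$ large enough to preserve (B). At the starting basis omitting $l$ it is negative. Its entry there is positive in row $j$ and negative in every other row. Perturb the escape gradients slightly, one after another, so that each avoids all proper subspaces spanned by earlier gradients and vectors of $\mathcal B$. Then (D) still holds: if $|S|<r'$, the last escape column in $S$ would lie in such a subspace.

The classes are, in order: the lifted classes of $F$; the patterns, link and escapes; the new starting functions; the gate. This is a system of the stated size.

*The run.* Consider an ordered run, with $b^1$ scaled to lie in $\mathcal B$. By (B) and (C), the closed basis of $b^1$ is the unique optimal basis for the right side $b^1$ when the gate is deleted. The gate is negative there, so it must enter at some time. We claim that its first entry is chosen by the class order. Under rule W this is automatic.

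Under rule E, consider the first iteration. The class order does not select the gate, since some escape function is negative. The search for an early exit fails at depths 0 and 1, where the subsystem contains every row. If a second push is needed, the new subsystem consists of the rows with $x^1_i=0$, a nonempty proper subset of the rows. An escape column now qualifies for early exit, and the gate does not. In either case the first pivot has level 1 and does not use the gate.

From then on the cost of $x^1$ is lower than at the starting basis, which is optimal among the starting columns. By (D), all basic variables have level 1 until the gate enters. So there are no pushes or early exits in that time, and the claim follows.

The gate is in the last class, so it enters at the closed basis of $b^1$. Its entries are $1/\sigma$ on the lifts and zero elsewhere. By (C), the pivot has level 1 and sends all $r+1$ lifts to zero together. Whichever one leaves, the rest are the lift of a starting basis of $F$. All other basic variables have level 1, and the list ends at $b^1$.

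By (B), only lifts are improving at an open basis. Their entries in the lifted rows are the entries for $F$, and one of these is positive by (3). The lifted rows have level greater than 1, so a lift leaves and the basis stays open. The rest of the run is therefore an ordered run of $F$ under the same rule, with every level increased by one. This proves the lemma.

For large $K$ there are too many patterns to list. Instead we make the simplex method search for linear relations among the constants it was given.

**Lemma 2:** *Let $k\ge2$ and $L\ge1$ satisfy $(L+1)^k>kLK+1$, and put $U=k(2L+1)^2$. If $F$ forces depth $d$ under rule W, there is a system of dimension $r'\le5kr$, with at most $|F|+3r'U$ functions, that forces depth $d+1$ under rule W.*

**Proof:** Let $\beta\in\mathbb Z^k$ have entries in $[-K,K]$. The numbers $\nu\cdot\beta$, for $\nu\in\{0,\dots,L\}^k$, take at most $kLK+1$ values. So $\nu\cdot\beta=0$ for some nonzero integer vector $\nu$ with entries in $[-L,L]$. If $\nu_j\ne0$, the $k-1$ vectors $\nu_je_l-\nu_le_j$, $l\ne j$, are a basis of $\nu^\perp$; here the $e_l$ are unit vectors. There are at most $U$ possibilities for the first of these vectors, at most $U$ for the second, and so on.

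Apply this to $r$ blocks of $k$ coordinates, and put $p=kr$ and $q=(k-1)r$. We obtain vectors $s_{iu}\in\mathbb R^p$, for $1\le i\le q$ and $1\le u\le U$, with the following property. Every integer vector with entries in $[-K,K]$ lies in the span of some linearly independent choice $s_{1u_1},\dots,s_{qu_q}$. Fix an $r\times p$ matrix $P$ whose rows complete every independent choice to a basis.

*The functions.* The coordinates are $\omega\in\mathbb R$, $v\in\mathbb R^p$, and $q+1$ *digits* $(z_{i1},z_{i2},z_{i3})$. Thus $r'=4kr-3r+4\le5kr$. Put $\tau_0=1$, $\tau_i=z_{i2}-z_{i3}$ and $M=U^2+1$. The functions, in class order, are as follows.

1. The two *folds* $C-H\cdot z\pm\omega$ and the *resets* $z_{ij}$.
2. The *box* functions $N'\pm v_j$.
3. The *lifts*, in the classes of $F$. These are $\varphi(Pv)$ for starting $\varphi$, and $\varphi(Pv)+N(1-\tau_{q+1})$ for other $\varphi$.
4. The *selectors* $1\pm s_{iu}\cdot v+N(u^2-2uz_{i2}+z_{i1})$.
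5. The *steps*, each in its own class. For $1\le u\le U$, steps $3u-2$, $3u-1$ and $3u$ of digit $i$ are obtained by adding $M(1-\tau_{i-1})$ to
$$z_{i1}-u^2,\qquad z_{i2}-u,\qquad z_{i3}-u.$$
Digits with larger $i$ come first, and within a digit the steps are in numerical order.
6. The starting functions.

There are at most $|F|+3r'U$ of them. We call resets and steps *controls*, and the functions in items 2–4 *data*. Each control belongs to the coordinate $z_{ij}$ with which its formula begins.

Take $\omega$ as the first coordinate. The starting gradients are $w_1=e_1$, $w_j=(K+1)^{j-1}e_1+e_j$ for $2\le j\le r'$, and $w_0=-\sum_{j\ge1}w_j$. Up to a positive factor, the first push is $b=\sum_{j\ge1}\beta_jw_j$, with integers $|\beta_j|\le K$ not all zero. Its coordinate $b_\omega$ is a nonzero integer, because the last nonzero term dominates. Its other coordinates are integers in $[-K,K]$.

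Let $\Delta$ be the simplex on which the starting functions of $F$ are nonnegative. Each independent choice gives a polytope

$$\{v:\ |s_{iu_i}\cdot v|\le1\text{ for all }i,\ \ Pv\in\Delta\}. \tag{5}$$

Take $N$ greater than all $|s_{iu}\cdot v|$ and $|\varphi(Pv)|$ on these polytopes. Take $N'$ greater than all $|v_j|$ on them, and also at the finitely many points where all $s_{iu_i}\cdot v=\pm1$ and $Pv=y_B$ for a basis $B$ of $F$.

Call a basis *regular* if it consists of the fold with the sign of $b_\omega$, one control for each $z_{ij}$, and $p$ data functions whose gradients in $v$ are independent. Every such set is a basis, since its matrix is block triangular. In it, the fold variable equals $|b_\omega|\ge1$, and the data variables do not depend on $H$. The control variable of $z_{ij}$ equals $H_{ij}|b_\omega|$ plus terms involving only $b$, the data variables, and the control variables of digit $i+1$.

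There are finitely many $b$ and finitely many regular bases. Choosing $H_{ij}>K$ large for $i=q+1,q,\dots,1$ in turn, we obtain:

**(R)** For every possible $b$ and every regular basis, feasible or not, the fold and control variables are positive.

Let $z^*$ have every digit equal to $((U+1)^2,U+1,U+1)$. Choose $C>H\cdot z$ for $z=z^*$ and for every $z$ determined by one control per coordinate. Then no fold is negative at a regular basis. The functions in items 1 and 2 are nonnegative on a bounded set $\Pi$, the product of a simplex and a cube. Make the starting functions positive on $\Pi$. No starting basis is then optimal, and all functions are positive at $\omega=0$, $v=0$, $z=z^*$. So we have a system.

*The run reaches a regular basis.* Consider the first time no function in items 1 or 2 is negative. Only these have entered so far, and the current point is in $\Pi$, so all starting functions have left. The basis has $p$ box functions and all but one of the folds and resets.

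If the reset $z_{ij}$ were the missing one, its equation would read $-H_{ij}(x_++x_-)=b_{z_{ij}}$, where $x_\pm$ are the fold variables. This is impossible, since $x_++x_-\ge|b_\omega|\ge1$ and $H_{ij}>K$. So a fold is missing. By feasibility the basis is regular, and all resets are basic.

*The run tries every choice.* Follow the run until no function in items 1–5 is negative. Say that a digit is in *position* $j$ if its basic controls are those obtained from the resets by entering steps $1,\dots,j$ in turn. We maintain two assertions. The basis is regular. Whenever no reset is negative, every digit $i$ is in a position, and that position is 0 unless $\tau_{i-1}=1$.

In that situation the successive positions have coordinates

$$(0,0,0),\ (1,0,0),\ (1,1,0),\ (1,1,1),\ (4,1,1),\ (4,2,1),\ (4,2,2),\ \dots$$

Thus $\tau_i=1$ in positions $3u-1$, $\tau_i=0$ in the others, and always $z_{i1}\ge z_{i2}^2$. Consequently all data functions are positive at $v=0$.

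Suppose a data function enters. Then no reset is negative. Identity (3), applied to the data as functions of $v$ alone, shows that it has a positive entry in a data row. Removing a data variable of least ratio would give a regular basis. By (R), no fold or control variable reaches zero that soon. So a data variable leaves, the basis stays regular, and $z$ is unchanged.

Suppose a control enters. Exchanging it for the basic control of the same coordinate gives a regular basis with the same data variables. By (R), this is the only outcome of the ratio test, and the pivot has level 1.

If $\tau_{i-1}=1$, the negative steps of digit $i$ are exactly those beyond its position. If $\tau_{i-1}=0$, there are none. So an entering step advances its digit by one position, and it enters only when no later digit has a negative step. If it changes $\tau_i$ from 1 to 0, with $i\le q$, then digit $i+1$ was in its final position and all digits after that were in position 0. The three coordinates of digit $i+1$ now become negative, and its three resets enter next. This proves both assertions.

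It also shows that once $\tau_{i-1}$ becomes 1, digit $i$ passes through all its positions before an earlier digit moves. Hence, for every $(u_1,\dots,u_q)$, there is an iteration at which each digit $i\le q$ is in position $3u_i-1$ and step 2 of digit $q+1$ enters.

*One choice exposes $F$.* Take an independent choice whose span contains the $v$-part of $b$, and consider that iteration. Before the pivot, $\tau_{q+1}=0$ and the selectors equal $1\pm s_{iu}\cdot v+N(u-u_i)^2$. By the class order all data functions are nonnegative, so $v$ lies in (5). By the choice of $N$ and $N'$, only the data functions defining (5) can vanish there.

The data part of the basis is therefore one selector for each $s_{iu_i}$, together with the lift of a starting basis of $F$. The lifted variables are zero in $x^1$, by our choice of span. The pivot has level 1, so it cuts the list back to $b^1$. It also sets $\tau_{q+1}=1$, after which each lift has the reduced cost of its original in $F$.

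As long as some lift is negative, a lift enters, because the functions in items 1 and 2 stay nonnegative by the choice of $C$ and $N'$. Its entries are zero on the selectors and agree with those for $F$ on the lifts. One of the latter is positive. The lifts have level greater than 1, while the fold and controls have level 1. So a lift leaves, and only lifts can make a push necessary.

A push may also put weight on degenerate selectors. These stay basic, so that weight never affects a lifted variable. Restrict each push to the lifts, and omit those that restrict to zero. The result is a complete ordered run of $F$ under rule W. At some time it has $d$ pushes in force, all of them after $b^1$. This proves the lemma.

*We complete (b).* Start from the system of dimension 1 and apply one of the lemmas $D$ times. The result forces depth $D+1$, and it remains to bound its size.

Suppose first that $\rho\le1/12$. Use Lemma 1 with $k=\lfloor1/(12\rho)\rfloor$. Then $1/(24\rho)\le k\le\sqrt m/12$, and

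$$(2K+1)^{k+2}\le(K+1)^{6k}\le\sqrt n.$$

Each application has $r'+4k\le(1+2/k)(r+4k)$. The final dimension is therefore at most

$$5k(1+2/k)^D\le\sqrt m\,(1+48\rho)^D\le m,$$

since $(1+48\rho)^2\le1+288\rho\le m^{1/D}$. Each application adds $2q+2\ge4$ dimensions. So the number of functions is at most $4+\frac m4\big((m+1)^2+2\big)+m\sqrt n$. This is at most $n$, because $n\ge m^3$ and $m$ is large. This case covers both rules.

Suppose next that $\rho>1/12$. Use Lemma 2 with $L=\lfloor n^{1/16}\rfloor$ and $k=\lceil16\rho+8\rceil$. Then $5k\le620\rho\le m^{1/D}$, so $k\le n^{1/3}$ and $D\le\log m$. The hypothesis of the lemma holds because

$$kLK+1\le n^{1/2+\rho}\le n^{k/16}<(L+1)^k.$$

The final dimension is at most $(5k)^D\le m$. For large $m$ we have $U\le\sqrt n$, so there are at most $4+3m\sqrt n\log m\le n$ functions. This proves the theorem.

For the corollary, $\rho=1/\log n$. The upper bound follows from (2), since $\log(1+\rho)\ge\rho$ for $0\le\rho\le1$. For the lower bound put $m'=\min(m,\lfloor n^{1/3}\rfloor)$. For large $m$ we have $m'^3\le n\le2^{\sqrt{m'}}$, $2\le n^{1/12}$, and $\log m'\ge\frac14\log m$. Since $m'^{1/D}-1\ge(\ln m')/D$, part (b) applies to $m'$ with $D=\lfloor(\ln m')(\log n)/1000\rfloor$. Q.E.D.

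No bound is claimed on the size of the coefficients in these examples. We leave open whether (b) holds under rule E when $K+1>n^{1/12}$, and what depth is needed when the entering columns may also be chosen freely.

## REFERENCES

1. Dantzig, G. B., "Inductive Proof of the Simplex Method," The RAND Corporation, Paper P-1851, December 28, 1959, revised May 9, 1960.

2. Charnes, A., "Optimality and Degeneracy in Linear Programming," Econometrica, Vol. 20, 1952.

3. Dantzig, G. B., A. Orden, and P. Wolfe, "The Generalized Simplex Method for Minimizing a Linear Form under Linear Inequality Restraints," Pacific Journal of Mathematics, Vol. 5, 1955.

4. Wolfe, P., "A Technique for Resolving Degeneracy in Linear Programming," Journal of the Society for Industrial and Applied Mathematics, Vol. 11, 1963.

5. Ryan, D. M., and M. R. Osborne, "On the Solution of Highly Degenerate Linear Programmes," Mathematical Programming, Vol. 41, 1988.

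6. Fletcher, R., "On Wolfe's Method for Resolving Degeneracy in Linearly Constrained Optimization," SIAM Journal on Optimization, Vol. 24, 2014.

7. George, K., and M. R. Osborne, "On Degeneracy in Linear Programming and Related Problems," Annals of Operations Research, Vol. 46–47, 1993.

8. Megiddo, N., and R. Chandrasekaran, "On the ε-Perturbation Method for Avoiding Degeneracy," Operations Research Letters, Vol. 8, 1989.

9. Hall, J. A. J., and K. I. M. McKinnon, "The Simplest Examples Where the Simplex Method Cycles and Conditions Where EXPAND Fails to Prevent Cycling," Mathematical Programming, Vol. 100, 2004.

10. Kukharenko, K., and L. Sanità, "On the Number of Degenerate Simplex Pivots," arXiv:2311.15799, 2023.

11. Arlazarov, V. L., E. A. Dinic, M. A. Kronrod, and I. A. Faradzev, "On Economical Construction of the Transitive Closure of a Directed Graph," Doklady Akademii Nauk SSSR, Vol. 194, 1970.

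12. Klee, V., and G. J. Minty, "How Good Is the Simplex Algorithm?" in Inequalities III, Academic Press, New York, 1972.

13. Amenta, N., and G. M. Ziegler, "Deformed Products and Maximal Shadows of Polytopes," Contemporary Mathematics, Vol. 223, 1999.
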